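\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{Consistency of local M estimates for totally positive separable regression models with nonnegative coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the separable regression model $y_i=\sum_{j=1}^k\beta_jh(x_i,\alpha_j)+e_i$ with i.i.d. errors, scalars $x_i$ and $\alpha_j$ in compact intervals, and coefficients $\beta_j\geq0$ with no upper bound. The classical consistency theorems concern the global minimum of the fitting criterion, whereas algorithms deliver a local one. We treat all local minima at once when $h$ is, up to signs, totally positive in the extended sense. This covers sums of exponentials and, for predictors bounded away from zero, sums of Michaelis-Menten terms. The loss may be convex or bounded; in the second case we discard minima at which the criterion is close to its supremum. Under smoothness and centering conditions on the loss and the errors, the worst local minimum has mean squared error $O_P(1/n)$ at the design points. This holds uniformly over designs and over true regression functions with a common bound, with no separation of the $\alpha_j$, and even if $k$ is too large. For i.i.d. predictors with enough support points, and an interior true parameter with distinct $\alpha_j$, the local minimum is ultimately unique. Finally, consider $k$ distinct exponential decays with normal errors, and a predictor whose distribution function has a finite positive slope at its left endpoint $0$. If the $k$ rates are searched in $[0,a_n]$ with $a_n\to\infty$, then all local least squares estimates are consistent if and only if $a_n=o(n)$.

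Key words and phrases: Nonlinear regression, separable models, local minima, total positivity, consistency, robust estimation.
\end{abstract}

\section{Introduction}

Let $(x_i,y_i)$, $i=1,...,n$, follow the model
\begin{equation}
y_i=g(x_i,\theta^*)+e_i, \label{model}
\end{equation}
with i.i.d. errors $e_i$. The predictors lie in an interval $X=[b_0,b_1]$, and are either fixed, or i.i.d. and independent of the errors. The regression function is \emph{separable}, of the form
\begin{equation}
g(x,\theta)=\beta_0h(x,\alpha_0)+\sum_{j=1}^k\beta_jh(x,\alpha_j),\qquad\beta_j\geq0,\quad\alpha_j\in A, \label{sep}
\end{equation}
where $A$ is a compact interval and $\alpha_0=\min A$ is known. The first term, the \emph{intercept}, is optional, and the others will be called \emph{free}. The number of parameters is thus $p=2k+1$ or $p=2k$, and the parameter set $\Theta$ is unbounded.

The main example is the exponential decay model,
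\begin{equation}
h(x,\alpha)=e^{-\alpha x},\qquad A=[0,a]. \label{decay}
\end{equation}
A sum of Michaelis-Menten terms $V_jx/(x+K_j)$, with $b_0>0$ and arbitrary $V_j,K_j\geq0$, takes the form (\ref{sep}) with
\begin{equation}
h(x,\alpha)=\frac{x}{(1-\alpha)x+\alpha},\qquad A=[0,1], \label{mm}
\end{equation}
on putting $\alpha_j=K_j/(1+K_j)$ and $\beta_j=V_j/(1+K_j)$. The logistic growth curve $1/(\beta_0+\beta_1e^{-\alpha_1x})$ is the reciprocal of a model of type (\ref{decay}).

Given a loss $\rho$ and a scale $s$, an M estimate minimizes
\begin{equation}
\lambda_n(\theta,s)=\frac1n\sum_{i=1}^n\rho\left(\frac{y_i-g(x_i,\theta)}{s}\right). \label{crit}
\end{equation}
The choice $\rho(t)=t^2$ gives the least squares estimate (LSE). Jennrich (1969) and Wu (1981) proved consistency of the LSE on compact parameter sets, and Richardson and Bhattacharyya (1986) considered bounded $g$ on noncompact ones. Fasano and Maronna (2012), our starting point, studied M estimates with bounded or unbounded $\rho$ and known scale for separable models with unbounded coefficients. They were motivated by the three examples above.

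All of these works concern the \emph{global} minimizer of (\ref{crit}). In practice one runs a descent method and obtains a local minimizer, about which they say nothing. The difficulty is real. Varah (1982) exhibited nonuniqueness in exponential fitting, and Demidenko (2000) showed that intrinsically nonlinear models with infinite tails can have several local minima with positive probability. Bernstein et al. (2019) display a separable problem with false local minima even without noise. A bounded $\rho$ adds a second source of nonconvexity.

Positive results are of three kinds. Some describe a basin around the true parameter of a separable least squares problem (Kalra et al., 2026; Michelena et al., 2026), and so presuppose a good starting value. Others replace (\ref{crit}) by a convex program over measures, using a separation condition (Bernstein et al., 2019) or positivity and Chebyshev systems (Schiebinger et al., 2018). Others, such as Loh (2017) and Mei et al. (2018), control the stationary points of nonconvex robust criteria in linear regression.

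Closest in method are two lines of work outside regression. Counting the sign changes of the residual at a stationary point is classical in nonlinear approximation (Cheney and Goldstein, 1967; Braess, 1986). For univariate Gaussian mixtures with free weights, the recent preprint arXiv:2612.34252 shows that every local maximum of the population likelihood is global, by splitting coincident components. That conclusion fails for fixed equal weights (Jin et al., 2016).

In this article we prove that, for the models (\ref{sep}) satisfying the total positivity condition of Section 2, all local M estimates attain the parametric rate simultaneously. The bound holds for every sample size and design. It does not deteriorate when true terms merge or vanish, and it allows an estimated scale and, if $\rho'$ is bounded, outliers. We then prove that the local minimum is ultimately unique when the true parameter is regular. Lastly we determine how far the range of decay rates in (\ref{decay}) can be enlarged before false local minima of the sum of squares appear.

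The main step is a quantitative form of the sign-change argument. In a convex model one can move from a fit $g$ in the direction of the true function $g^*$. Our models are not convex, but at a local minimum the criterion cannot decrease along a certain direction that equals $g^*-g$, at every design point, up to a factor bounded away from zero and infinity. Moreover this direction is built from polynomials of degree less than $p$, so that it has little correlation with the errors.

\section{The assumptions}

The scale $s$ ranges over a fixed compact interval $S\subset(0,\infty)$, possibly a single point. Our results are uniform in $s$, and so apply to any scale estimate with values in $S$. We write $g^*=g(\cdot,\theta^*)$, $\psi=\rho'$ and $|X|=b_1-b_0$, and $(x,e)$ denotes a generic copy of $(x_i,e_i)$. For smooth $h$, the ratio
\[
H_d(z_1,...,z_d;a_1,...,a_d)=\frac{\det[h(z_i,a_j)]_{i,j\leq d}}{\prod_{i<j}(z_j-z_i)(a_j-a_i)}
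\]
extends to a smooth function on $X^d\times A^d$, symmetric in the $z_i$. Put $H_0=1$. We shall use the following conditions.

\begin{description}
\item[A] $h$ is positive and infinitely differentiable on $X\times A$, and $H_d$ has no zeros for $d\leq p$. Put
\[
L=|X|\max_{1\leq d\leq p}\ \max_{X^d\times A^d}\left|\frac{\partial\log|H_d|}{\partial z_1}\right|.
\]

\item[B] $\psi$ is locally Lipschitz. Either $\rho$ is convex, or $0\leq\rho\leq1$ and $\rho(t)\to1$ as $|t|\to\infty$. We call the latter the case of bounded $\rho$.

\item[C] For each $M$ there is a function $G_M$ with $\E G_M(e)^2<\infty$ such that, on $[-M,M]\times S$, the map $(v,s)\mapsto\psi((e+v)/s)$ has absolute value and Lipschitz constant at most $G_M(e)$.

\item[D] Let $\Psi(v,s)=\E\psi((e+v)/s)$. For each $M$ there is $c_M>0$ such that $v\Psi(v,s)\geq c_Mv^2$ for $|v|\leq M$ and $s\in S$.
\end{description}

A \emph{local M estimate} at scale $s$ is any local minimizer $\theta$ of $\lambda_n(\cdot,s)$ on $\Theta$, strict or not, interior or not. For bounded $\rho$ we also require that $\lambda_n(\theta,s)\leq1-\varepsilon$, where $\varepsilon\in(0,1)$ is fixed and arbitrary. Some such requirement is unavoidable, since for the bisquare loss every curve far above all the data is a local minimizer. Call $\mathcal L_n$ the set of all local M estimates at all scales $s\in S$. One more condition is needed, for uniqueness only.

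\begin{description}
\item[E] Either $\psi$ is continuously differentiable, or it is so outside a finite set and $e$ has a continuous distribution. For bounded $\rho$, $\max_{s\in S}\E\rho(e/s)<1-\varepsilon$.
\end{description}

Condition (A) is extended sign regularity of order $p$ (Karlin, 1968), that is, extended total positivity up to signs. For (\ref{decay}), Harish-Chandra's formula (see Gross and Richards, 1989) states that $H_d$ is a nonzero constant times
\[
\int\exp\Big(-\sum_{i,j}z_ia_j|U_{ij}|^2\Big)dU,
\]
where $dU$ is Haar measure on the $d\times d$ unitary matrices. Since $\sum_j|U_{1j}|^2=1$, (A) holds with $L\leq a|X|$, whatever the value of $k$. For (\ref{mm}), Cauchy's determinant gives
\[
H_d=\pm\prod_iz_i\Big/\prod_{i,j}\big((1-a_j)z_i+a_j\big),
\]
so that (A) holds again. As $[0,1)$ is open in $A$, every local minimum in the original unbounded parameters $(V_j,K_j)$ is a local minimum on $\Theta$.

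For the LSE, (B)--(E) amount to $\E e=0$ and $\sigma^2=\E e^2<\infty$. For the Huber and bisquare losses, (B) holds, and (C) holds with constant $G_M$.

Condition (D) says that the location criterion increases as one moves away from zero. For the Huber and bisquare losses it holds if $e$ has an even, continuously differentiable density $f$ with $f'<0$ on $(0,\infty)$, such as a normal or Cauchy density. Indeed,
\[
\frac{\Psi(v,s)}{v}=\int_0^\infty\psi(t/s)\frac{f(t-v)-f(t+v)}{v}dt,
\]
where $\psi\geq0$, $\psi>0$ near $0+$, and the quotient extends to a positive continuous function of $t>0$ and $v\in R$. For such errors (E) holds when $\varepsilon$ is small.

The set of triples (sample, $s$, $\theta$) such that $\theta$ is a local M estimate is $\sigma$-compact. Hence the suprema and events below are measurable for the completed probability. A supremum over the empty set is zero.

\section{The results}

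The error of a fit will be measured by
\[
\Delta_n(\theta)=\frac1n\sum_{i=1}^n\big(g(x_i,\theta)-g^*(x_i)\big)^2.
\]

\begin{theorem}\label{main}
Assume model (\ref{model})-(\ref{sep}) with conditions A-B-C-D. Let $x_1,...,x_n$ be any fixed points of $X$, and $\theta^*$ any point of $\Theta$.

(a) If $g^*\leq M$ on $X$, then
\[
\E\sup_{\theta\in\mathcal L_n}\min\{1,\Delta_n(\theta)\}\leq C\frac pn,
\]
where $C$ depends only on $L,M,S,\varepsilon,\rho$ and the error distribution.

(b) If $\psi$ is bounded and at most $m$ responses are replaced by arbitrary values, which may depend on the sample, then (a) holds with $p+m$ in place of $p$.

(c) For the LSE,
\[
\E\sup_{\theta\in\mathcal L_n}\Delta_n(\theta)\leq4(1+L)^2e^{8L}\,\frac{\sigma^2p}{n}.
\]

(d) Statements (a)-(c) also hold, with $3L$ in place of $L$, for the model whose regression function is the reciprocal of (\ref{sep}), the $\beta_j$ being not all zero.
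\end{theorem}

Part (d) covers logistic growth with a bounded growth rate. The constants grow quickly with $L$, and we do not claim that they are sharp.

Call $\theta^*$ \emph{regular} if all its coefficients are positive and $\alpha_1^*,...,\alpha_k^*$ are distinct interior points of $A$. In statements about convergence or uniqueness of parameters, the free terms are arranged in increasing order of $\alpha_j$.

\begin{theorem}\label{unique}
Assume A-B-C-D, and let the $x_i$ be i.i.d. with at least $p$ support points.

(a) $\sup_{\theta\in\mathcal L_n}\sup_{x\in X}|g(x,\theta)-g^*(x)|\to0$ a.s. If $\theta^*$ is regular, then also $\sup_{\theta\in\mathcal L_n}\|\theta-\theta^*\|\to0$ a.s.

(b) Let $\theta^*$ be regular and assume E. Then almost surely, for all large $n$ and all $s\in S$, there is exactly one local M estimate at scale $s$, and it is the global minimizer of (\ref{crit}).
\end{theorem}

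For Michaelis-Menten sums these theorems cover the whole parameter space. For exponential decay they require a bound on the rates. The next result shows that this bound may grow almost as fast as $n$, and for the LSE no faster.

\begin{theorem}\label{threshold}
Consider (\ref{decay}) with $X=[0,b]$, a fixed $\theta^*$, and $A=[0,a_n]$, where $a_n\to\infty$. Assume B-C-D. Let the $x_i$ be i.i.d. with distribution function $F$, where $F(t)/t\to f_0\in(0,\infty)$ as $t\downarrow0$.

(a) Let $a_n=o(n)$. If $\rho$ is convex, then $\sup_{\theta\in\mathcal L_n}\Delta_n(\theta)\to0$ in probability. If moreover $\theta^*$ is regular and E holds, then $\sup_{\theta\in\mathcal L_n}\|\theta-\theta^*\|\to0$ in probability, and with probability tending to one there is exactly one local M estimate at each scale. For bounded $\rho$ the same is true among the local M estimates with $\sum_j\beta_j\leq K$, for any fixed $K>g^*(0)$.

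(b) Suppose that $a_n/n$ does not tend to zero. If $\rho(t)=t^2$, $\theta^*$ is regular and the errors are unbounded above, then for some $\delta>0$
\[
\limsup_{n\to\infty}\Pp\Big(\sup_{\theta\in\mathcal L_n}\Delta_n(\theta)\geq\delta\Big)>0.
\]
\end{theorem}

The false minimum in (b) spends one term on the first few observations. It resembles the false maxima of the Cauchy likelihood studied by Reeds (1985).

The proofs rest on four lemmas, for which we need some notation. Let $\mathcal U$ be the set of positive continuously differentiable functions $u$ on $X$ with $u(b_0)=1$ and $|u'|\leq Lu/|X|$. This set is convex, and its members satisfy $e^{-L}\leq u\leq e^L$.

Let $\ba=(a_1,...,a_d)$ be a list of points of $A$, repetitions being allowed. Denote by $h[\ba]$ the divided difference of $h(x,\cdot)$ at these points, regarded as a function of $x$. Let $V(\ba)$ be the span of $h[a_1],...,h[a_1,...,a_d]$, with $V(\ba)=\{0\}$ if $d=0$. It is also the span of the derivatives $\partial^jh(\cdot,a)/\partial a^j$ with $j$ less than the multiplicity of $a$ in $\ba$.

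The determinant of these $d$ divided differences at $\mathbf z=(z_1,...,z_d)$ is $H_d(\mathbf z;\ba)\prod_{i<j}(z_j-z_i)$. Hence for $d\leq p$ the space $V(\ba)$ has dimension $d$, and no nonzero member of it has $d$ zeros. If $d<p$ and the $z_l$ are distinct, expansion of the determinant of order $d+1$ along its last row shows that the only member of $h[\ba,a]+V(\ba)$ vanishing at $\mathbf z$ is
\begin{equation}
\frac{H_{d+1}(\mathbf z,x;\ba,a)}{H_d(\mathbf z;\ba)}\prod_{l=1}^d(x-z_l)=c\,\epsilon_d\,u(x)\prod_{l=1}^d(x-z_l). \label{interp}
\end{equation}
Here $c>0$, $u\in\mathcal U$, and $\epsilon_d$ is the constant sign of $H_{d+1}/H_d$.

A \emph{half-space over} $\ba$ is a set $V(\ba)+\{tf:t\geq0\}$, where $f$ is a nonempty finite sum of positive multiples of functions $h[\ba,a]$, $a\in A$. By the convexity of $\mathcal U$, the member of $f+V(\ba)$ vanishing at $\mathbf z$ also has the form on the right of (\ref{interp}).

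Finally, we say that $\phi$ is a \emph{companion} of $r$ if there are finitely many polynomials $P_l$ of degree less than $p$, and $u_l,v_l\in\mathcal U$, such that
\begin{equation}
r=\sum_lu_lP_l,\qquad\phi=\sum_lv_lP_l,\qquad|r(x_i)|=\sum_lu_l(x_i)|P_l(x_i)|\quad(i\leq n). \label{comp}
\end{equation}
The last condition means that there is no cancellation at the design points. The first lemma uses the decomposition of a vector into elementary vectors of conforming signs (Rockafellar, 1969).

\begin{lemma}\label{spaces}
Assume A. Let $W$ and $W'$ be either two spaces $V(\ba)$ and $V(\ba')$ with lists of the same length $d\leq p$, or two half-spaces over one list of length $d<p$. Then every $r\in W$ has a companion in $W'$.
\end{lemma}

\textbf{Proof of Lemma \ref{spaces}: }Let $Z\subset X$ be a finite set that contains the $x_i$ and has at least $p$ points. Consider the $f\in W$ such that, for all $z\in Z$, $f(z)r(z)\geq0$, and $f(z)=0$ whenever $r(z)=0$. They form a polyhedral cone. It contains no line, because only the zero element of the span of $W$ vanishes on $Z$. Hence $r$ is a sum of generators $f_l$ of extreme rays, and $|r|=\sum|f_l|$ on $Z$. Since $W'$ is closed under addition, it is enough to find a companion in $W'$ for each generator.

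Suppose first that $W=V(\ba)$, with $d\geq1$. A generator satisfies $d-1$ independent constraints with equality, and so vanishes at $d-1$ distinct points $z_l$. By (\ref{interp}), applied with $d-1$ in place of $d$, it equals $uP$ with $u\in\mathcal U$ and $P$ a multiple of $\prod(x-z_l)$. By the same formula $V(\ba')$ contains $vP$ for some $v\in\mathcal U$.

Now let $W$ and $W'$ be half-spaces over $\ba$. A generator that lies in $V(\ba)$ has a companion in $V(\ba)\subset W'$ by the previous case. For any other generator the constraint $t\geq0$ is inactive, and so it vanishes at $d$ distinct points $z_l$. It therefore equals $uP$, with $P=c\epsilon_d\prod(x-z_l)$ and $c>0$. The sign $\epsilon_d$ is the same for $W'$, which therefore contains $vP$ for some $v\in\mathcal U$.$\blacksquare$

\medskip

The next lemma involves neither the loss nor the errors. The splitting of coincident terms in its proof is a known device; see Fukumizu and Amari (2000) and arXiv:2612.34252.

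\begin{lemma}\label{key}
Assume A. Let $\theta$ be a local minimizer on $\Theta$ of
\[
Q(g(x_1,\theta),...,g(x_n,\theta)),
\]
where $Q$ is differentiable at the vector of fitted values, with gradient $-(w_1,...,w_n)$. Then for every $\theta^*\in\Theta$ the function $r=g^*-g(\cdot,\theta)$ has a companion $\phi$ such that
\begin{equation}
\sum_{i=1}^nw_i\phi(x_i)\leq0. \label{vi}
\end{equation}
\end{lemma}

\textbf{Proof of Lemma \ref{key}: }Let $\ba$ list the distinct values $\alpha_j$ with $\beta_j>0$, twice if interior to $A$ and once otherwise. Its length $d$ is at most $p$. We have $g(\cdot,\theta)\in V(\ba)$, and the first order conditions give
\begin{equation}
\sum_iw_if(x_i)=0\quad\text{for all }f\in V(\ba). \label{foc}
\end{equation}

Suppose that $d=p$. Let $\ba'$ consist of $\alpha_1,...,\alpha_k,\alpha_1^*,...,\alpha_k^*$, and of $\alpha_0$ if there is an intercept. This list has length $p$, and $r\in V(\ba')$. By Lemma \ref{spaces}, $r$ has a companion in $V(\ba)$, and (\ref{vi}) follows from (\ref{foc}).

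Suppose now that $d<p$. Since interior points are listed twice, we can choose $\tau=\pm1$ so that $\omega(a)=\tau\prod_{l\leq d}(a-a_l)\geq0$ on $A$. Newton's interpolation formula gives
\begin{equation}
h(\cdot,a)\in V(\ba)+\tau\,\omega(a)\,h[\ba,a]. \label{newton}
\end{equation}
As $\beta_j^*\geq0$, it follows that $\tau r$ belongs to a half-space over $\ba$. By (\ref{foc}) and (\ref{newton}),
\[
D(a):=\sum_iw_ih(x_i,a)=\omega(a)D_1(a),\quad\text{where }D_1(a)=\tau\sum_iw_ih[\ba,a](x_i).
\]

We claim that $D_1(a)\leq0$ for some $a\in A$. If not, then $D>0$ at all unlisted points, $D''>0$ at listed interior points, and $D$ has a positive inward derivative at listed endpoints. Because $d<p$, one of the following occurs, and each contradicts local minimality.

(i) A free term has $\beta_j=0$. Move $\alpha_j$ slightly to an unlisted point $a$, which does not alter the fit. Then increasing $\beta_j$ lowers $Q$ at the rate $D(a)>0$.

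(ii) A free term has $\beta_j>0$ and $\alpha_j$ at an endpoint. Moving $\alpha_j$ inward lowers $Q$.

(iii) Two free terms with $\beta_j,\beta_l>0$ share an interior point $a$. Move them to $a+t/\beta_j$ and $a-t/\beta_l$. The first order changes of the fit cancel, and $Q$ changes by
\[
-\tfrac12t^2(\beta_j^{-1}+\beta_l^{-1})D''(a)+o(t^2),
\]
which is negative for small $t\neq0$.

(iv) None of the above occurs. Then the free terms account for $2k$ interior entries of $\ba$, so that the model has an intercept and $\beta_0=0$. Since $\alpha_0$ is unlisted, increasing $\beta_0$ lowers $Q$.

This proves the claim. Take such an $a$, and let $W'=V(\ba)+\{th[\ba,a]:t\geq0\}$. Every member of $\tau W'$ satisfies (\ref{vi}). By Lemma \ref{spaces}, $\tau r$ has a companion $\phi_1\in W'$, and we take $\phi=\tau\phi_1$.$\blacksquare$

\medskip

If the $\alpha_j$ are all distinct, this proof uses only the first order (Kuhn-Tucker) conditions. Theorems \ref{main} and \ref{unique}(a) therefore hold also for all Kuhn-Tucker points with distinct $\alpha_j$, with the same restriction on $\lambda_n$ when $\rho$ is bounded.

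Let $\mathcal V_M$ be the class of functions on $X$ whose absolute value and total variation are at most $M$, and put
\[
\xi_i(r,s)=\psi\left(\frac{e_i+r(x_i)}{s}\right)-\Psi(r(x_i),s).
\]

\begin{lemma}\label{noise}
Assume C. All suprema below are over $u,r\in\mathcal V_M$ and $s\in S$.

(a) For fixed $x_i$ and constants $c_i$,
\[
\E\sup\Big(\sum_ic_iu(x_i)\xi_i(r,s)\Big)^2\leq C\sum_ic_i^2,
\]
where $C$ depends only on $M$, $S$ and $\E G_M(e)^2$.

(b) For i.i.d. $x_i$, the sample means of $u(x)\psi((e+r(x))/s)$ and of $u(x)\Psi(r(x),s)$ converge a.s. to their common expectation, uniformly in $u,r,s$.
\end{lemma}

\textbf{Proof of Lemma \ref{noise}: }We use standard facts from van der Vaart and Wellner (1996, Sections 2.2-2.4 and Theorem 2.7.5). For every probability $\pi$, the monotone functions with values in $[0,1]$ are covered by $\exp(C/\eta)$ brackets of size $\eta$ in $L_2(\pi)$. By Jordan's decomposition the same holds for $\mathcal V_M$, with $C$ depending on $M$. Together with (C), this shows that both classes in (b) have finite $L_1$ bracketing numbers, which implies (b).

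By symmetrization, the left side of (a) is at most $4\E\sup(\sum_i\zeta_it_i)^2$, where the $\zeta_i$ are independent random signs and $t_i=c_iu(x_i)\psi((e_i+r(x_i))/s)$. Condition on the errors. Put $T^2=\sum c_i^2G_M(e_i)^2$, and let $\pi$ give mass $c_i^2G_M(e_i)^2/T^2$ to $x_i$. The vectors $(t_i)$ have norm at most $MT$ and include zero. The distance between two of them is at most
\[
T\big(\|u-\tilde u\|_{L_2(\pi)}+M\|r-\tilde r\|_{L_2(\pi)}+M|s-\tilde s|\big).
\]
They can thus be covered by $\exp(C/\eta)$ balls of radius $\eta T$. Dudley's entropy inequality bounds the conditional root mean square of the supremum by $CT\int_0^{M}\eta^{-1/2}d\eta$. Squaring and taking expectations gives (a).$\blacksquare$

\medskip

The last lemma concerns exponential decay. It says that a stationary but imperfect fit starts below the true curve.

\begin{lemma}\label{origin}
Let $g^*\neq\bar g$ be finite sums of terms $\beta e^{-\alpha x}$ with $\alpha,\beta\geq0$, and put $\bar r=g^*-\bar g$. Let $\ba$ list the rates that have a positive coefficient in $\bar g$, twice if positive and once if zero. Let $x$ have infinite support in $[0,b]$, and let $\Phi$ be continuous with $v\Phi(v)>0$ for $v\neq0$. If $\E\,\Phi(\bar r(x))f(x)=0$ for all $f\in V(\ba)$, then $\bar r(0)>0$.
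\end{lemma}

\textbf{Proof of Lemma \ref{origin}: }Let $d$ be the length of $\ba$. Suppose that $\bar r$ changed sign at only $m<d$ points of $(0,b)$. Then (\ref{interp}), applied to the first $m+1$ entries of $\ba$, would give $f\in V(\ba)$ with $f\bar r>0$ at all but finitely many points of $[0,b]$, contrary to the hypothesis. So $\bar r$ has at least $d$ zeros in $(0,b)$.

By Descartes' rule for exponential sums, the number of real zeros of $\bar r$ is at most the number $\nu$ of sign changes of its nonzero coefficients, ordered by rate. Negative coefficients occur only at listed rates. Each accounts for at most two sign changes, and for at most one if its rate is zero. Hence $\nu\leq d$, and $\nu\leq d-1$ if the coefficient of the largest rate is negative. That coefficient is therefore positive, so that $\bar r>0$ near $-\infty$, and $\bar r$ has no zeros outside $(0,b)$.$\blacksquare$

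\medskip

\textbf{Proof of Theorem \ref{main}: }Let $\theta$ be a local M estimate at scale $s$. Take $r$ and $\phi$ from Lemma \ref{key}, and write $r_i=r(x_i)$, $\phi_i=\phi(x_i)$ and $\|r\|^2=\sum r_i^2$. Then
\begin{equation}
\sum_i\psi\left(\frac{e_i+r_i}{s}\right)\phi_i\leq0, \label{basic}
\end{equation}
and (\ref{comp}) implies that
\begin{equation}
\phi_i=\kappa_ir_i\ \text{ with }\ e^{-2L}\leq\kappa_i\leq e^{2L},\qquad\sum_l|P_l(x_i)|\leq e^L|r_i|. \label{kappa}
\end{equation}

Let $q_1,q_2,...$ be an orthonormal basis of the subspace of $R^n$ formed by the values at $x_1,...,x_n$ of the polynomials of degree less than $p$. It has at most $p$ elements. For $\xi\in R^n$ define
\[
N(\xi)^2=\sum_j\sup_{t\in X}\Big(\sum_{i:\,x_i\geq t}q_{ji}\xi_i\Big)^2.
\]
Since $v_l(b_0)=1$, we have
\[
\phi(x)=P(x)+\int_X1\{t\leq x\}P^{(t)}(x)\,dt,\qquad P=\sum_lP_l,\quad P^{(t)}=\sum_lv_l'(t)P_l.
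\]
By (\ref{kappa}), $\|P\|\leq e^L\|r\|$ and $\|P^{(t)}\|\leq Le^{2L}\|r\|/|X|$. Expanding these polynomials in the $q_j$ and using the Cauchy-Schwarz inequality, we get
\begin{equation}
\Big|\sum_i\xi_i\phi_i\Big|\leq(1+L)e^{2L}\|r\|N(\xi)\quad\text{for all }\xi\in R^n. \label{corr}
\end{equation}

For the LSE, (\ref{basic})-(\ref{corr}) give
\[
e^{-2L}\|r\|^2\leq-\sum_ie_i\phi_i\leq(1+L)e^{2L}\|r\|N(e_1,...,e_n).
\]
The last factor does not depend on $\theta$, and by Doob's inequality its second moment is at most $4p\sigma^2$. This proves (c).

For (a) we may take $M\geq1$. Fix $K\geq2Me^L$ and put $\mu=\max\{1,g(b_0,\theta)/K\}$. By (A) with $d=1$, each regression function is a nonnegative multiple of a member of $\mathcal U$. Hence $r/\mu\in\mathcal V_{M'}$, where $M'=2K(1+L)e^L$. Moreover,
\begin{equation}
\mu>1\quad\text{implies}\quad|r|/\mu\geq Ke^{-L}-M\geq1\text{ on }X. \label{far}
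\end{equation}
Thus in all cases $n\min\{1,\Delta_n(\theta)\}\leq\|r/\mu\|^2$. Let $Z_n$ be the supremum of $N(\xi(f,s))$ over $f\in\mathcal V_{M'}$ and $s\in S$. By Lemma \ref{noise}(a), $\E Z_n^2\leq Cp$. We now separate the two kinds of loss.

\textbf{Case I: convex }$\rho$: Since $\psi$ is nondecreasing and $\phi_i$ has the sign of $r_i$, (\ref{basic}) remains true with $r_i/\mu$ in place of $r_i$. Therefore (D), (\ref{kappa}) and (\ref{corr}) give
\[
c_{M'}e^{-2L}\frac{\|r\|^2}{\mu}\leq\sum_i\Psi(r_i/\mu,s)\phi_i\leq-\sum_i\xi_i(r/\mu,s)\phi_i\leq(1+L)e^{2L}\|r\|Z_n.
\]
That is,
\begin{equation}
\|r/\mu\|\leq CZ_n, \label{final}
\end{equation}
which proves (a).

\textbf{Case II: bounded }$\rho$: Choose $t_0$ so that $\rho(t/s)\geq1-\varepsilon/4$ for $t\leq-t_0$ and $s\in S$. Then take $K$ so large that $\Pp(e>Ke^{-L}-M-t_0)\leq\varepsilon/8$. By Chebyshev's inequality, outside an event of probability at most $C/n$, no more than $\varepsilon n/4$ errors exceed this level. If then $\mu>1$, at least $(1-\varepsilon/2)n$ residuals are at most $-t_0$, and so
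\[
\lambda_n(\theta,s)\geq(1-\varepsilon/2)(1-\varepsilon/4)>1-\varepsilon,
\]
which is excluded. Hence $\mu=1$. The proof of (\ref{final}) then needs no monotonicity, and (a) follows.

For (b) we may assume that $m\leq\varepsilon n/4$, since otherwise the bound is trivial. The count of residuals in Case II is then still valid. By (\ref{kappa}), inequality (\ref{basic}) for the original errors holds with $2\sup|\psi|\sqrt m\,e^{2L}\|r\|$ on the right. Hence (\ref{final}) holds with $Z_n+\sqrt m$ in place of $Z_n$.

For (d), write $g=g(\cdot,\theta)$, and apply Lemma \ref{key} to the criterion regarded as a function of the $g(x_i)$. Then $w_i=-\tilde w_i/g(x_i)^2$, where $-\tilde w$ is the gradient with respect to the fitted values $1/g(x_i)$. Put
\[
\tilde P_l=\frac{-P_l}{g(b_0)g^*(b_0)},\qquad\tilde u_l=u_l\frac{g(b_0)g^*(b_0)}{gg^*},\qquad\tilde v_l=v_l\frac{g(b_0)^2}{g^2}.
\]
With $3L$ in place of $L$, the function $\sum\tilde v_l\tilde P_l$ is a companion of $1/g^*-1/g=\sum\tilde u_l\tilde P_l$, and it satisfies (\ref{vi}) for $\tilde w$. Also $\mathcal U$ is closed under taking reciprocals. The argument above used nothing else about the model.$\blacksquare$

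\medskip

\textbf{Proof of Theorem \ref{unique}: }The matrix $(n^{-1}\sum_ix_i^{j+l})_{0\leq j,l<p}$ converges a.s. to a positive definite limit. Hence ultimately $\sqrt n\,q_j$ is the vector of values of a polynomial whose coefficients stay bounded, and Lemma \ref{noise}(b) gives $Z_n=o(\sqrt n)$ a.s. By the law of large numbers, the exceptional event of Case II occurs only finitely often. It follows from (\ref{far}) and (\ref{final}) that ultimately $\mu=1$ on all of $\mathcal L_n$, and that $\sup_{\mathcal L_n}\Delta_n\to0$.

Since $\min h>0$, the sets $\mathcal L_n$ ultimately lie in a fixed compact set. Let $\bar\theta$ be a limit point of a sequence $\theta_n\in\mathcal L_n$. Then $g(\cdot,\bar\theta)-g^*$ vanishes on the support of $x$. It lies in a space $V(\ba')$ of dimension $p$, and so vanishes identically. If $\theta^*$ is regular, the linear independence of any $p$ distinct functions $h(\cdot,a)$ gives $\bar\theta=\theta^*$. This proves (a).

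For (b), note first that a global minimizer ultimately exists and is a local M estimate. Indeed, as $\sum\beta_j\to\infty$ the criterion tends to infinity for convex $\rho$, because $\psi$ takes both signs by (D). For bounded $\rho$ it tends to $1$, while ultimately $\max_s\lambda_n(\theta^*,s)<1-\varepsilon$. By (a) it only remains to show that ultimately all the $\lambda_n(\cdot,s)$ are strictly convex on a fixed ball around $\theta^*$.

Let $\dot g$ and $\ddot g$ be the gradient and Hessian of $g$ in $\theta$, and put
\[
J(\theta,s)=s^{-2}\psi'(t)\dot g\dot g^T-s^{-1}\psi(t)\ddot g,\qquad t=(y-g(x,\theta))/s,
\]
with $\psi'=0$ at the exceptional points in (E). Along any segment, $\lambda_n(\cdot,s)$ has a Lipschitz derivative, and its second derivative is given almost everywhere by the sample mean of $J$. The exceptional points do no harm, because a smooth function has zero derivative almost everywhere on each of its level sets.

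On compact sets of $(\theta,s)$, $J$ has an integrable envelope by (C), and it is a.s. continuous at each fixed $(\theta,s)$ by (E). Hence $\E J$ is continuous, and the sample mean converges to it uniformly a.s. Since $\Psi(0,s)=0$,
\[
\E J(\theta^*,s)=s^{-1}\frac{\partial\Psi}{\partial v}(0,s)\,\E\,\dot g\dot g^T.
\]
The scalar factor is bounded away from zero by (D). At a regular point the components of $\dot g$ form a basis of a space $V(\ba)$ of dimension $p$, so that $\E\,\dot g\dot g^T$ is positive definite. The required strict convexity follows.$\blacksquare$

\medskip

\textbf{Proof of Theorem \ref{threshold}(a): }We first establish a law of large numbers at all scales between $1/a_n$ and $1$. Let $\chi_j(t)=t^je^{-t}$, and let $R_n(M)$ be the supremum of
\[
\frac\gamma n\Big|\sum_i\chi_j(\gamma x_i)\xi_i(r,s)\Big|
\]
over $j\in\{0,1\}$, $1\leq\gamma\leq a_n$, $r\in\mathcal V_M$ and $s\in S$. For $2^l\leq\gamma\leq2^{l+1}$ we have $\chi_j(\gamma x)=\exp(-2^{l-1}x)u(x)$ with $u\in\mathcal V_2$. Since $F(t)\leq Ct$, we also have $\E\exp(-2^lx)\leq C2^{-l}$. Thus Lemma \ref{noise}(a), applied conditionally on the predictors, gives
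\[
\E R_n(M)\leq C\sum_{1\leq2^l\leq a_n}\sqrt{2^l/n}\leq C'\sqrt{a_n/n}\to0.
\]
Let $F_n$ be the empirical distribution function of the $x_i$, and let $t_n=(na_n)^{-1/2}$. Since $F_n(t)/F(t)$ is a reverse martingale in $t$,
\[
\E\sup_{t\geq t_n}\big(F_n(t)/F(t)-1\big)^2\leq\frac4{nF(t_n)}\to0.
\]

Every subsequence has a further subsequence along which these suprema tend to zero a.s., for all integers $M$. It is enough to prove the assertions a.s. along it. Fix a sample point at which these limits hold, together with Lemma \ref{noise}(b) for all $M$, and Theorem \ref{unique} for all large integers $a$ in (\ref{decay}).

Let $\gamma_n\to\infty$ with $\gamma_n\leq a_n$. The measure that gives mass $\gamma_n/n$ to each $\gamma_nx_i$ has distribution function $\gamma_nF_n(t/\gamma_n)$. Since $a_nt_n\to0$, this tends to $f_0t$ for each $t>0$, and is ultimately at most $Ct$ for all $t\geq1$. Consequently, suppose that $s_n\to s$, $r_n\in\mathcal V_M$, and $r_n(t/\gamma_n)$ tends to a continuous $\tilde r(t)$ locally uniformly on $(0,\infty)$. Then
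\begin{equation}
\frac{\gamma_n}n\sum_i\psi\left(\frac{e_i+r_n(x_i)}{s_n}\right)\chi_j(\gamma_nx_i)\to f_0\int_0^\infty\Psi(\tilde r(t),s)\chi_j(t)\,dt. \label{zoom}
\end{equation}

Now let $\theta_n$ be local M estimates at scales $s_n$, and put $r_n=g^*-g(\cdot,\theta_n)$. Passing to subsequences, we may assume that $s_n\to s$ and that all $\alpha_{nj}$ and $\beta_{nj}$ converge in $[0,\infty]$.

\emph{The coefficients are bounded.} For bounded $\rho$ this is assumed. For convex $\rho$, suppose that $\beta_{nj}\to\infty$ and put $\gamma_n=\alpha_{nj}$. The first order condition for $\beta_j$ and the monotonicity of $\psi$ imply that, for each constant $B$ and all large $n$,
\[
\sum_i\psi\left(\frac{e_i+g^*(0)-Be^{-\gamma_nx_i}}{s_n}\right)e^{-\gamma_nx_i}\geq0.
\]
If $\gamma_n\to\gamma<\infty$, Lemma \ref{noise}(b) yields $\E\,\Psi(g^*(0)-Be^{-\gamma x},s)e^{-\gamma x}\geq0$. If $\gamma_n\to\infty$, (\ref{zoom}) yields $\int_0^\infty\Psi(g^*(0)-Be^{-t},s)e^{-t}dt\geq0$. By (D) and monotone convergence, both are false for large $B$.

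If all rates are bounded, then $\theta_n$ is a local M estimate for a fixed interval $A=[0,a]$, and Theorem \ref{unique} applies. Otherwise call a term \emph{fast} if its rate tends to infinity. Let $\bar g$ be the limit of the sum of the other terms, and $\bar r=g^*-\bar g$. The $r_n$ belong to a fixed $\mathcal V_M$ and tend to $\bar r$ locally uniformly on $(0,b]$.

\emph{We claim that $\bar r=0$.} Suppose not. By Lemma \ref{noise}(b) and $F(0)=0$, the first order conditions for the terms of $\bar g$ pass to the limit. They give the hypothesis of Lemma \ref{origin} with $\Phi=\Psi(\cdot,s)$, and hence $\bar r(0)>0$. We may assume that the set $I$ of fast terms with $\beta_{nj}>0$ does not depend on $n$.

If $I$ is empty, let $\gamma_n$ be the rate of a fast term. Its coefficient can be increased, so the left side of (\ref{zoom}) with $j=0$ is nonpositive. But its limit is positive, since $\tilde r\equiv\bar r(0)$.

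If $I$ is not empty, let $\gamma_n$ be the smallest rate in $I$. We may assume that $\alpha_{nl}/\gamma_n\to c_l\in[1,\infty]$ for $l\in I$. Then
\[
\tilde r(t)=\bar r(0)-\sum_{l\in I}\big(\lim_n\beta_{nl}\big)e^{-c_lt}
\]
is nondecreasing, and positive for large $t$. So there is $t_0\geq0$ such that
\begin{equation}
\int_0^\infty\Psi(\tilde r(t),s)(t-t_0)e^{-t}dt>0. \label{push}
\end{equation}
On the other hand, the coefficient of the term with rate $\gamma_n$ can be moved both ways, and its rate can be decreased. So the left side of (\ref{zoom}) is zero for $j=0$ and nonpositive for $j=1$. This contradicts (\ref{push}), and the claim is proved.

In every case, then, $\Delta_n(\theta_n)\to0$. If $\theta^*$ is regular there can be no fast term, for $\bar g=g^*$ would have fewer than $k$ free terms. Hence all local M estimates under consideration tend to $\theta^*$. So do those for a fixed large $a$, and near $\theta^*$ the two parameter sets coincide. Uniqueness now follows from Theorem \ref{unique}(b).$\blacksquare$

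\medskip

\textbf{Proof of Theorem \ref{threshold}(b): }Take $s=1$, and restrict $n$ to a subsequence on which $a_n\geq2cn$ for some $c>0$. Let $\theta_n$ minimize $\lambda_n$ subject to the additional constraint $\alpha_k\geq cn$. Call $g_n$ the corresponding fit, and $g_n^-$ this fit without its $k$-th term. If $\alpha_{nk}>cn$, then $\theta_n\in\mathcal L_n$. We show that $\theta_n$ is a poor fit, and then that this strict inequality has probability bounded away from zero.

We use the following compactness property. Consider a sequence of regression functions whose mean squares, under $F$ or under $F_n$, are bounded. They are nonincreasing and $F(x)>0$ for $x>0$, so they are bounded at each $x>0$. Along a subsequence, each term therefore either has convergent coefficient and rate, or has a rate tending to infinity and tends to zero locally uniformly on $(0,b]$.

Let $\delta_m$ be the infimum of $\E(g^*(x)-g(x))^2$ over the model with $m$ free terms and rates in $[0,\infty)$. By the property above and Fatou's lemma it is attained, and so $\delta_{k-1}>0$. If $k\geq2$, then $\delta_{k-2}>\delta_{k-1}$. Indeed, an optimal $g$ for $m=k-2$ satisfies $\E(g^*-g)g=0$, whence $\E(g^*-g)g^*>0$. Adding a small multiple of a suitable term of $g^*$ therefore improves it.

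Almost surely $\limsup\lambda_n(\theta_n,1)\leq\sigma^2+\delta_{k-1}$. Let $\bar g$ be a subsequential limit of $g_n$ in the above sense. It has at most $k-1$ free terms. Retaining only the observations with $x_i\geq\eta$ and letting $\eta\to0$, we find that along this subsequence
\[
\liminf\lambda_n(\theta_n,1)\geq\sigma^2+\E(g^*-\bar g)^2,\qquad\liminf\Delta_n(\theta_n)\geq\E(g^*-\bar g)^2.
\]
Thus $\bar g$ attains $\delta_{k-1}$, and it needs all of its $k-1$ free terms. So no rate of $g_n^-$ tends to infinity, and $g_n^-(0)\to\bar g(0)$. Lemma \ref{origin} gives $\bar g(0)<g^*(0)$. We conclude that almost surely, for all large $n$ and every choice of $\theta_n$,
\begin{equation}
\Delta_n(\theta_n)\geq\delta_{k-1}/2\quad\text{and}\quad|g^*-g_n^-|\leq M:=g^*(0). \label{poor}
\end{equation}

Order the sample so that $x_{(1)}\leq...\leq x_{(n)}$. The corresponding errors $e_{(i)}$ are i.i.d. and independent of the predictors. Put
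\[
w_i(\gamma)=\frac{e^{-\gamma x_{(i)}}}{(\sum_le^{-2\gamma x_l})^{1/2}},\qquad T(\gamma)=\sum_iw_i(\gamma)\big(e_{(i)}+g^*(x_{(i)})-g_n^-(x_{(i)})\big).
\]
Given $g_n^-$, the best $k$-th term with rate $\gamma$ lowers the residual sum of squares by $\max\{T(\gamma),0\}^2$. Under (\ref{poor}), for $\gamma\geq cn$,
\[
|T(\gamma)-w_1(\gamma)e_{(1)}|\leq B_n:=M+\sum_{i\geq2}(|e_{(i)}|+M)e^{-cn(x_{(i)}-x_{(1)})}.
\]

The points $nx_{(i)}$ converge in distribution to a Poisson process of intensity $f_0$, and $\E\sum_ie^{-cnx_i}$ is bounded. Hence $B_n=O_P(1)$. Also $w_1(\gamma)=\Sigma(\gamma)^{-1/2}$, where $\Sigma(\gamma)=\sum_ie^{-2\gamma(x_{(i)}-x_{(1)})}$. Here $\Sigma(cn)=O_P(1)$ and
\[
\Sigma(cn)-\Sigma(2cn)\geq e^{-2c\tau_n}-e^{-4c\tau_n},\qquad\tau_n=n(x_{(2)}-x_{(1)}),
\]
and $\tau_n$ has an exponential limit law. Therefore $d_n=w_1(2cn)-w_1(cn)$ is bounded away from zero in probability.

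Choose $K$ so that the event $\{Kd_n>2B_n\}$ has probability at least $1/2$ for large $n$. It is independent of $e_{(1)}$. If it occurs together with $e_{(1)}\geq K$ and (\ref{poor}), then $T(2cn)>\max\{T(cn),0\}$. The rate $2cn$ is then strictly better than $cn$, and so $\alpha_{nk}>cn$. Hence, with probability at least $\frac12\Pp(e\geq K)-o(1)$, we have $\theta_n\in\mathcal L_n$ and $\Delta_n(\theta_n)\geq\delta_{k-1}/2$.$\blacksquare$

\bigskip

\textbf{References}

Bernstein, B., Liu, S., Papadaniil, C., Fernandez-Granda, C., 2019. Sparse recovery beyond compressed sensing: separable nonlinear inverse problems. arXiv:1905.04627.

Braess, D., 1986. Nonlinear Approximation Theory, Springer, Berlin.

Cheney, E.W., Goldstein, A.A., 1967. Mean-square approximation by generalized rational functions. Math. Z., 95, 232-241.

Demidenko, E., 2000. Is this the least squares estimate? Biometrika, 87, 437-452.

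Fasano, M.V., Maronna, R., 2012. Consistency of M estimates for separable nonlinear regression models. arXiv preprint.

Fukumizu, K., Amari, S., 2000. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks, 13, 317-327.

Global convergence of EM for univariate Gaussian mixtures with free weights, 2026. arXiv:2612.34252.

Gross, K.I., Richards, D.St.P., 1989. Total positivity, spherical series, and hypergeometric functions of matrix argument. J. Approx. Theory, 59, 224-246.

Jennrich, R.I., 1969. Asymptotic properties of non-linear least squares estimators. Ann. Math. Statist., 40, 633-643.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.J., Jordan, M., 2016. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. arXiv:1609.00978.

Kalra, M., Ferreira Da Costa, M., Lee, K., 2026. Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection. arXiv:2607.09593.

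Karlin, S., 1968. Total Positivity, Vol. I, Stanford University Press, Stanford.

Loh, P.-L., 2017. Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. Ann. Statist., 45, 866-896.

Mei, S., Bai, Y., Montanari, A., 2018. The landscape of empirical risk for nonconvex losses. Ann. Statist., 46, 2747-2774.

Michelena, S., Ferreira Da Costa, M., Picheral, J., 2026. Local geometry of least squares for unmixing signals with parameter-dependent dictionaries. arXiv:2605.00585.

Reeds, J.A., 1985. Asymptotic number of roots of Cauchy location likelihood equations. Ann. Statist., 13, 775-784.

Richardson, G.D., Bhattacharyya, B.B., 1986. Consistent estimators in nonlinear regression for a noncompact parameter space. Ann. Statist., 14, 1591-1596.

Rockafellar, R.T., 1969. The elementary vectors of a subspace of $R^N$, in Combinatorial Mathematics and its Applications, University of North Carolina Press, Chapel Hill, 104-127.

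Schiebinger, G., Robeva, E., Recht, B., 2018. Superresolution without separation. Inf. Inference, 7, 1-30.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes, Springer, New York.

Varah, J.M., 1982. On fitting exponentials by nonlinear least squares. Technical Report 82-2, Department of Computer Science, University of British Columbia.

Wu, C.F., 1981. Asymptotic theory of nonlinear least squares estimation. Ann. Statist., 9, 501-513.

\end{document}
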